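# On spike and slab multiple testing with structured priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian sequence model, we study multiple testing with spike and slab posteriors whose prior on the support is structured, while the true mean is a fixed vector. We show that one inequality on the prior, subcriticality with ratio $\rho$, bounds by $\rho$ the frequentist false discovery rate (FDR) of a posterior draw, for every dimension and every mean vector. The rule based on averaged $\ell$-values then controls the FDR up to a term vanishing with $\rho$, provided it rejects nothing when its output is small compared with the posterior number of signals. For Cauchy-type slabs, power follows from a prior mass condition. In particular, for any family of supports of a given size, some subcritical prior attains the minimax testing risk up to a vanishing shift of the signal strength $a$, when $a\to\infty$ and the signals are at most $e^{o(a)}$. By contrast, the two-state hidden Markov prior fitted by marginal likelihood has worst-case FDR tending to one.

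## 1 Introduction

### 1.1 Context

Signals in large testing problems are seldom scattered at random. They come in runs along a chromosome, gather in regions of an image, or are more frequent for some values of a covariate. A Bayesian builds such patterns into a prior on the set of signals and reads the discoveries off the posterior. The hidden Markov procedure of Sun and Cai [24] and FDR regression [23] are standard examples. They can be much more powerful than the Benjamini–Hochberg (BH) procedure [6].

The justification of these methods assumes that the signals were drawn from the postulated model. This matters, because a prior that lends strength to a weak signal also lends it to a null coordinate with strong neighbours. We ask which structured priors give posteriors that can be trusted at a fixed, arbitrary parameter, and how much power such priors retain.

### 1.2 Setting

We observe
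$$X_i=\theta_i+\varepsilon_i,\qquad i\in[n]=\{1,\dots,n\},$$
with $\theta\in\mathbb R^n$ fixed and $\varepsilon_i$ independent $\mathcal N(0,1)$. Let $S_\theta=\{i:\theta_i\ne0\}$. A procedure is a data-dependent set $R\subset[n]$ of rejections. Its false discovery and false negative proportions are
$$\mathrm{FDP}(\theta,R)=\frac{|R\setminus S_\theta|}{|R|\vee1},\qquad \mathrm{FNP}(\theta,R)=\frac{|S_\theta\setminus R|}{|S_\theta|\vee1}.$$
Their expectations under $P_\theta$ are the FDR and the FNR. For the risk $\mathrm{FDR}+\mathrm{FNR}$, we write $\mathfrak R^*(\Theta)$ for the minimax risk over a set $\Theta$, and $r(Q)$ for the Bayes risk of a law $Q$ on $\theta$.

### 1.3 Frequentist control of Bayesian multiple testing

Castillo and Roquain [7] studied the product spike and slab prior with a weight chosen by marginal maximum likelihood. They proved asymptotic FDR control, uniformly over polynomially sparse vectors. Abraham, Castillo and Roquain treated averaged $\ell$-values under strong signals [2]. They also showed that the minimax risk for $s$ signals of size at least $\sqrt{2\log(n/s)}+b$ tends to $\overline\Phi(b)$ when $s\to\infty$ and $n/s\to\infty$ [3]. Banerjee, Castillo and Villers [4] extended this programme to the horseshoe. All these priors are exchangeable.

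For hidden Markov priors, the results of [24, 1] require a random Markov signal, and [4] points out that no theory is available for a fixed one. The hope that structured spike and slab priors could improve on BH while keeping uniform FDR control is expressed in [7]. That paper also observes that the score equation for the weight ties the numerator of the FDR to its denominator, and suggests that this link is more general.

### 1.4 Aim and results of the paper

We identify a general form of this link. A prior $\pi$ on subsets of $[n]$ is called **$\rho$-subcritical** if
$$\sum_{i\notin S}\pi(S\cup\{i\})\le\rho\,(|S|+1)\,\pi(S)\qquad\text{for all }S\subset[n].\tag{1}$$
Throughout, $0<\rho\le1/2$.

* Theorem 1 shows that under (1) the support of a posterior draw has FDR at most $\rho$, for every $n$, every slab and every $\theta\in\mathbb R^n$. It follows that the Sun–Cai rule with a safeguard controls the FDR up to an explicit excess.
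* Any prior can be made subcritical while keeping a fraction $\rho^{|S|}/2$ of the mass of each set $S$ (Proposition 1).
* Theorems 2 and 3 bound the FNR through prior mass, for Cauchy-type slabs. If $s\ll m$ signals lie in sufficiently few unknown intervals of total length $m$, an explicit renewal prior attains the sharp boundary $\sqrt{2\log(m/s)}$.
* Theorem 4 covers every family of supports of a given size. Some subcritical prior attains its minimax risk, up to a vanishing shift of the signal strength $a$, when $a\to\infty$ and signals are at most $e^{o(a)}$.
* The Sun–Cai rule for the fitted two-state Markov prior with a fixed Cauchy-type slab has worst-case FDR tending to one (Proposition 2). The safeguard cannot be dropped for general subcritical priors (Proposition 3).

### 1.5 Organisation and notation

Section 2 introduces the priors and Section 3 states the main results. Section 4 contains the counterexamples and Section 5 a discussion. Proofs are in Sections 6 and 7.

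The standard normal density and distribution function are $\phi$ and $\Phi$, and $\overline\Phi=1-\Phi$. KL is the Kullback–Leibler divergence. Constants $C$ depend only on the slab.

### 1.6 Relevance and novelty of the approach

Structure can be combined with frequentist FDR control in several ways: masking [17], cross-weighting [14], restricting the complexity of the weights [18], or using Bayes factors as e-values [25]. Splitting the Gaussian noise [22] is another route. These methods build a frequentist procedure around a working model. As in [7], our question concerns the posterior itself, computed from all the data.

Several ingredients have a history. For exchangeable priors, (1) is a form of the exponential decrease condition that Castillo and van der Vaart [8] used for estimation. Theorem 1(i) can be read as a construction of compound e-values [25, 15]. Bounding a divergence by prior mass is a classical device [5]. Differentiating a divergence in the signal strength goes back to Guo, Shamai and Verdú [13], and is standard in the study of all-or-nothing transitions [20]. To our knowledge, the role of (1) in FDR control and the resulting optimality theory for arbitrary structures are new.

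## 2 Preliminaries

### 2.1 Prior, posterior and $\ell$-values

The prior draws a support $S$ from $\pi$, then draws the coordinates in $S$ independently from a slab density $\gamma$. Put
$$g=\gamma*\phi,\qquad B=g/\phi,\qquad B_i=B(X_i),\qquad B_S=\prod_{i\in S}B_i.$$
The posterior of the support is
$$\Pi(S\mid X)=\frac{\pi(S)B_S}{Z(X)},\qquad Z(X)=\sum_S\pi(S)B_S.$$
We denote posterior expectation by $\langle\cdot\rangle$. The $\ell$-values and the posterior number of signals are
$$\ell_i=\Pi(i\notin S\mid X),\qquad \hat s=\langle|S|\rangle=\sum_i(1-\ell_i).$$

### 2.2 Assumptions

Theorem 1 needs no assumption on $\gamma$. Elsewhere we take $\gamma$ symmetric and of *Cauchy type*: for some $\Lambda,c_0>0$,
$$|(\log g)'(x)|\le\Lambda,\qquad g(x)\ge \frac{c_0}{1+x^2},\qquad x\in\mathbb R.\tag{2}$$
The Cauchy and quasi-Cauchy slabs of [16, 7] satisfy (2). The function $B$ is even and increases on $[0,\infty)$ from $b_0=B(0)\in(0,1)$ to infinity. Since $g\le\phi(0)$, we have $\log B(x)\le x^2/2$. Together with (2), this gives
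$$\xi(w):=\inf\{x\ge0:wB(x)\ge1\}=\sqrt{2\log(1/w)}+o(1)\qquad(w\to0).\tag{3}$$

### 2.3 Subcriticality and the score equation

For the product prior with weight $w$, the score equation of [7] can be written
$$\sum_i\frac{1-\ell_i}{B_i}=\sum_i(1-\ell_i).$$
For a general prior, the left side equals $Z^{-1}\sum_SB_S\sum_{i\notin S}\pi(S\cup\{i\})$. Hence (1) implies, for every data set,
$$\sum_i\frac{1-\ell_i}{B_i}\le\rho\Big(1+\sum_i(1-\ell_i)\Big).$$
Subcriticality thus builds a one-sided score equation, with some slack, into the prior.

Condition (1) is preserved by mixtures. Summing it over sets of size $k$ gives $\pi(|S|=k+1)\le\rho\,\pi(|S|=k)$, so $\pi(\emptyset)\ge1-\rho\ge1/2$.

### 2.4 Three families of priors

**Thinned priors.** Let $\nu$ be any law on subsets of $[n]$, for instance an Ising model. Draw $A\sim\nu$, draw $k\in\{0,\dots,|A|\}$ with probability proportional to $\rho^k$, and let $S$ be a uniform $k$-subset of $A$. The resulting prior satisfies
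$$\pi(A)\ge\tfrac12\rho^{|A|}\nu(A).\tag{4}$$

**The renewal prior.** For $S=\{i_1<\dots<i_k\}$, with $i_0=0$ and $i_{k+1}=n+1$, let
$$\pi(S)\propto\prod_{l=1}^{k+1}u(i_l-i_{l-1}),\qquad u(d)=\frac{\rho}{24\,d\,(1+\log d)^2}\quad(d\ge1).\tag{5}$$
This is a hidden Markov prior whose state is the distance to the previous signal. Its posterior is a disordered pinning model [12]. The forward–backward recursion computes all $\ell$-values in $O(n^2)$ operations.

**Priors with random weights.** Let $\nu$ be any law on probability vectors $p=(p_1,\dots,p_n)$, such as monotone or smooth functions of a covariate. With $p_T=\prod_{i\in T}p_i$, let
$$\pi(S)\propto\rho^{|S|}\sum_{\mathcal P}\prod_{T\in\mathcal P}(|T|-1)!\int p_T\,d\nu(p),\tag{6}$$
where $\mathcal P$ runs over the partitions of $S$. These are the partition weights of a Dirichlet process [10] with base measure $\nu$.

**Proposition 1.** *The three priors above are $\rho$-subcritical.*

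## 3 Main results

Steps 1 and 2 below form the usual rule based on averaged $\ell$-values [24, 2]. Step 3 is the safeguard.

> **Algorithm `BayesCL.0`**
>
> *Input:* $X$, prior $\pi$, slab $\gamma$, level $t\in(0,1)$, constant $\eta\in(0,1]$.
>
> 1. Compute $\ell_1,\dots,\ell_n$ and $\hat s$.
> 2. Let $\hat k\ge0$ be the largest $k$ such that the $k$ smallest $\ell$-values sum to at most $tk$. Let $R^{\mathrm C\ell}$ be the set of their indices.
> 3. Return $\hat R=R^{\mathrm C\ell}$ if $\hat k\ge\eta\hat s$, and $\hat R=\emptyset$ otherwise.

**Theorem 1.** *Let $\pi$ be $\rho$-subcritical and let $\gamma$ be any density. For $\theta\in\mathbb R^n$, put $W=\langle\mathrm{FDP}(\theta,S)\rangle$.*

*(i) We have $E_\theta W\le\rho$.*

*(ii) For every $X$ and every nonempty $R\subset[n]$, with $\bar\ell=|R|^{-1}\sum_{i\in R}\ell_i$ and $\omega=W\hat s/|R|$,*
$$\mathrm{FDP}(\theta,R)\le\bar\ell+\sqrt{\bar\ell\,\omega}+\omega.$$

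*(iii) The output of `BayesCL.0` satisfies*
$$\sup_{\theta\in\mathbb R^n}\mathrm{FDR}(\theta,\hat R)\le t+\sqrt{t\rho/\eta}+\rho/\eta.$$

There is no sparsity or signal strength assumption, and $\theta$ need not have the structure that $\pi$ describes. The richness of the prior does not enter the bound. Part (ii) holds for all sets at once. When $\rho$ is small, it validates the posterior FDR $\bar\ell$ of any set of size comparable to $\hat s$, however that set was chosen.

We turn to power, first at a fixed signal.

**Theorem 2.** *Let $\pi$ be $\rho$-subcritical and assume (2). Let $s=|S_\theta|\ge1$. Suppose that numbers $D\ge0$ and $w_j>0$ satisfy*
$$\pi(S\cup U)\ge e^{-D}\,\pi(S)\prod_{j\in U}w_j\qquad\text{for all }S\subset[n],\ U\subset S_\theta\setminus S.\tag{7}$$
*Then, for every $L>0$,*
$$\mathrm{FNR}(\theta,\hat R)\le\frac1s\sum_{j\in S_\theta}\overline\Phi\big(|\theta_j|-\xi(w_je^{-L})\big)+\frac{1+D/s}{tL}+3\eta.$$

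For clustered signals, let $s\le m\le n$, $K\ge1$ and $H=\log(m/s)$. Let $\Theta_b$ be the set of vectors with exactly $s$ nonzero entries, all of modulus at least $\sqrt{2H}+b$, whose support lies in a union of at most $K$ intervals of total length at most $m$.

**Corollary 1.** *Use the prior (5) and assume (2). Fix $b\in\mathbb R$ and let the other parameters depend on $n$, with $H\to\infty$, $\eta\to0$, $\rho/\eta\to0$ and*
$$\log(1/\rho)=o(\sqrt H),\qquad 1+\frac Ks\log\Big(1+\frac{ns}{Km}\Big)=o(t\sqrt H).\tag{8}$$
*Then $\mathfrak R^*(\Theta_b)\to\overline\Phi(b)$, and*
$$\sup_{\theta\in\mathbb R^n}\mathrm{FDR}(\theta,\hat R)\le t+o(1),\qquad\sup_{\theta\in\Theta_b}\mathrm{FNR}(\theta,\hat R)\le\overline\Phi(b)+o(1).$$
*In particular, $\hat R$ is sharply minimax if also $t\to0$.*

The procedure does not use $s,m,K$ or $b$; its tuning constants need only vanish slowly enough. For $m=n$ we recover the boundary of [3]. Now suppose $s\to\infty$, $s\le n^\upsilon$ and $H\le c\log(n/s)$, with $\upsilon,c<1$. Then BH, like every rule that applies a common threshold to the $|X_i|$, has maximal risk at least $1-o(1)$ on $\Theta_b$ [7, proof of Proposition 2].

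**Corollary 2.** *Use the prior (6) and assume (2). Let $s=|S_\theta|\ge1$, let $p^*$ be any probability vector that is positive on $S_\theta$, and put*
$$\mathcal V=\Big\{p:\sum_{j\in S_\theta}\log_+(p_j^*/p_j)\le s\Big\}.$$
*If $\nu(\mathcal V)>0$, the bound of Theorem 2 holds with $w_j=\rho sp_j^*$ and $D=3s-\log\nu(\mathcal V)$.*

Up to the factor $\rho e^{-L}$ inside $\xi$, the posterior thus works with the thresholds $\xi(sp_j^*)$. These are of the order used by weighted BH [11] with oracle weights $p^*$. No data are held out to learn the weights.

We now allow an arbitrary structure. For a nonempty family $\mathcal S$ of $s$-subsets of $[n]$, with $s\ge1$, put
$$\Theta(\mathcal S,a,M)=\{\theta:\ S_\theta\in\mathcal S,\ a\le|\theta_j|\le M\text{ for }j\in S_\theta\}.$$
The next results compare the posterior with the minimax risk of this class without requiring a formula for that risk.

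**Theorem 3.** *Let $\pi$ be $\rho$-subcritical, assume (2), and let $1\le a<a+\Delta\le M$. Let $Q$ be any law on $\Theta(\mathcal S,a+\Delta,M)$, and let $\nu$ be the law of $S_\theta$ under $Q$. Then*
$$\int\mathrm{FNR}(\theta,\hat R)\,dQ\le\mathfrak R^*\big(\Theta(\mathcal S,a,M)\big)+\frac{s^{-1}\mathrm{KL}(\nu\|\pi)+2\log M+C}{a\Delta}+\frac C{at}+3\eta.$$
*If all nonzero entries have modulus $a+\Delta$ under $Q$, the minimax risk may be replaced by the Bayes risk of the law of $a\theta/(a+\Delta)$.*

So the prior may be wrong by a divergence of $o(a)$ per signal, at the price of a vanishing shift $\Delta$.

For an application, call a law $\nu$ on sets $\{i_1<\dots<i_s\}$ *monotone* if its probabilities are nonincreasing in each gap $i_l-i_{l-1}$, $1\le l\le s$, where $i_0=0$. Consider a two-state Markov chain with switching probabilities $\alpha,\beta>0$ and $\alpha+\beta\le1$, conditioned to have $s$ ones and to vanish at times $0$ and $n+1$. Its law is monotone, because it is proportional to a constant at most one raised to the number of runs.

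**Corollary 3.** *Use the prior (5) and assume (2). Let $\nu$ be monotone, and let $Q^a$ be the law of $a\mathbf 1_S$ for $S\sim\nu$. For $0<\Delta\le1\le a$,*
$$\int\mathrm{FNR}(\theta,\hat R)\,dQ^{a+\Delta}\le r(Q^a)+C\,\frac{\log(a/\rho)+\log\log(en/s)}{a\Delta}+\frac C{at}+3\eta.$$

When $a\gg\log\log n$, one prior therefore competes with every oracle that knows such a chain, and it keeps the guarantee of Theorem 1 when there is no chain.

The last result is uniform over the class and adapts to a list of structures.

**Theorem 4.** *Assume (2) and fix $\rho$. Consider any list of $J$ tuples $(\mathcal S,s,a,\Delta,M)$, where $\mathcal S$ is a nonempty family of $s$-subsets and $1\le a<a+\Delta\le M$. There is a single thinned prior such that, for every tuple in the list and all $t,\eta$,*
$$\sup_{\theta\in\Theta(\mathcal S,a+\Delta,M)}\mathrm{FNR}(\theta,\hat R)\le\mathfrak R^*\big(\Theta(\mathcal S,a,M)\big)+C\,\frac{\log(M/\rho)+s^{-1}\log J}{a\Delta}+\frac C{at}+3\eta.$$
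*If $J=1$ and $\mathcal S$ is an orbit of a group of permutations of $[n]$, one may thin the uniform law on $\mathcal S$.*

Suppose that $a\to\infty$ and $\log M+s^{-1}\log J=o(a)$. Let $\Delta,t,\eta$ and $\rho/\eta$ vanish slowly enough. The remainder then vanishes, and so does the FDR, uniformly over $\mathbb R^n$. Orbits include submatrices, cliques, matchings and translates of a shape on a torus.

## 4 Further procedures

### 4.1 The two-state Markov prior

Let the inclusion indicators $z_1,\dots,z_n$ form a Markov chain with $z_0=0$, which switches from $0$ to $1$ with probability $\alpha$ and back with probability $\beta$. A coordinate between two included ones has prior odds $(1-\beta)^2/(\alpha\beta)$ of inclusion. A sparse and persistent chain therefore fills short holes between signals. Fitting the parameters does not prevent this.

**Proposition 2.** *Assume (2) and fix $t,\upsilon\in(0,1)$. Compute the $\ell$-values of this prior at a maximiser $(\hat\alpha,\hat\beta)\in[0,1]^2$ of the marginal likelihood. Then, for $R=R^{\mathrm C\ell}$ and for $R=\{i:\ell_i\le t\}$,*
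$$\sup_{\theta:\,|S_\theta|\le n^\upsilon}\mathrm{FDR}(\theta,R)\to1.$$

### 4.2 Dropping the safeguard

Many weak signals can make $\hat s$ large without any of them being identified. This raises the inclusion odds of null coordinates without producing true discoveries.

**Proposition 3.** *Assume (2). For all $\rho\in(0,1/2]$, $t\in(0,1)$ and $\delta>0$, there are $n$, a $\rho$-subcritical prior and $\theta\in\mathbb R^n$ with $\mathrm{FDR}(\theta,R^{\mathrm C\ell})\ge1-t-\delta$.*

## 5 Discussion

The results separate two requirements on a structured prior. Subcriticality gives validity, and prior mass gives power. By (4), enforcing the first costs only about $\log(1/\rho)$ per signal in the second. The proof of Theorem 1 uses only that each null Bayes factor has conditional mean one given the other observations. It therefore applies to any independent observations with known null densities.

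Some restrictions remain. Optimality is proved for diverging signal strength. Theorems 3 and 4 bound the signals from above, while Theorems 1 and 2 do not. The prior in Theorem 4 comes from a fixed point argument in general, and its posterior may be hard to compute. Our results need $\rho$ small, so they do not contain those of [7], where the fitted weight corresponds to the critical value $\rho=1$. Finally, we do not know whether the safeguard can be removed for the particular prior (5).

## 6 Preliminaries for the proofs

In this section $\pi$ is $\rho$-subcritical. For $s=|S_\theta|\ge1$, put
$$\mathcal L(\theta)=\frac1s\sum_{j\in S_\theta}E_\theta\ell_j.$$
This is the FNR of a posterior draw.

**Lemma 1.** *For any slab, any $\theta$ and any function $f\ge0$ on the integers,*
$$E_\theta\big\langle|S\setminus S_\theta|\,f(|S|)\big\rangle\le\rho\,E_\theta\big\langle(|S|+1)f(|S|+1)\big\rangle.$$
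*In particular, $E_\theta\hat s\le3s$ if $s=|S_\theta|\ge1$.*

*Proof.* For each $i$, let $C_i=\sum_{S\not\ni i}\pi(S\cup\{i\})B_Sf(|S|+1)$, so that
$$\langle\mathbf 1\{i\in S\}f(|S|)\rangle=B_iC_i/Z.$$
Write $Z=A_i+A_i'B_i$. The quantities $A_i>0$, $A_i'\ge0$ and $C_i$ depend only on $X_{-i}=(X_j)_{j\ne i}$. We have
$$(B_i-1)\Big(\frac1Z-\frac1{A_i+A_i'}\Big)\le0.$$
If $\theta_i=0$, then $E_\theta[B_i\mid X_{-i}]=1$. Hence $E_\theta[B_i/Z\mid X_{-i}]\le E_\theta[1/Z\mid X_{-i}]$. Multiply by $C_i$ and sum over the null coordinates. The left side of the lemma is then at most the expectation of
$$\sum_{i=1}^n\frac{C_i}Z=\frac1Z\sum_SB_Sf(|S|+1)\sum_{i\notin S}\pi(S\cup\{i\}),$$
and (1) gives the claim. Taking $f=1$ yields $E_\theta\hat s\le s+\rho(E_\theta\hat s+1)$, so $E_\theta\hat s\le2s+1\le 3s$. ∎

**Lemma 2.** *If $s=|S_\theta|\ge1$, then*
$$\mathrm{FNR}(\theta,\hat R)\le\frac1s\sum_{j\in S_\theta}P_\theta(\ell_j>t)+3\eta.\tag{9}$$
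*If moreover (2) holds and $|\theta_j|\ge a>0$ on $S_\theta$, then*
$$\mathrm{FNR}(\theta,\hat R)\le\mathcal L(\theta)+\frac{5+\Lambda}{at}+3\eta.\tag{10}$$

*Proof.* The set $R^{\mathrm C\ell}$ contains every $j$ with $\ell_j\le t$, and Step 3 removes at most $\eta\hat s$ rejections. Lemma 1 now gives (9).

Since $\mathbf 1\{\ell>t\}\le\ell+\ell(1-\ell)/t$, it remains to show that $E_\theta[\ell_j(1-\ell_j)]\le(5+\Lambda)/a$ for $j\in S_\theta$. This is trivial if $a<4\Lambda$, so let $a\ge4\Lambda$.

Given $X_{-j}$, we have $\ell_j=h(X_j)$ with $h=1/(1+\lambda B)$ for some $\lambda\ge0$. The function $h$ is monotone on each half-line, so $\int|h'|\le2$. For $|x|\ge a/2$,
$$|h'(x)|=h(x)(1-h(x))\,|x+(\log g)'(x)|\ge\tfrac a4\,h(x)(1-h(x)).$$
The conditional expectation of $\ell_j(1-\ell_j)$ is therefore at most $\overline\Phi(a/2)+8\phi(0)/a\le5/a$. ∎

**Lemma 3.** *Let $Q$ be a law on vectors with exactly $s\ge1$ nonzero entries. Let $\theta\sim Q$ and $X\sim P_\theta$. Given $X$, let $\theta'$ be an independent draw from the posterior under $Q$. Then*
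$$E|S_\theta\cap S_{\theta'}|\ge s\,(1-r(Q)).$$

*Proof.* Put $q_i=Q(\theta_i\ne0\mid X)$. Then $\sum_iq_i=s$ and $E|S_\theta\cap S_{\theta'}|=E\sum_iq_i^2$. For a nonempty set $R$, the numbers $x=s^{-1}\sum_{i\in R}q_i$ and $y=|R|^{-1}\sum_{i\in R}q_i$ lie in $[0,1]$. The posterior loss of $R$ is
$$2-x-y\ge1-xy\ge1-s^{-1}\sum_iq_i^2,$$
by the Cauchy–Schwarz inequality. The empty set has loss one. Taking expectations proves the lemma. ∎

**Lemma 4.** *In the setting of Theorem 3,*
$$\int\mathcal L\,dQ\le\mathfrak R^*\big(\Theta(\mathcal S,a,M)\big)+\frac{s^{-1}\mathrm{KL}(\nu\|\pi)+2\log M+C}{a\Delta}+\frac{3+\Lambda}a.$$
*For constant moduli, the minimax risk may be replaced as in Theorem 3.*

*Proof.* We raise the signals along a path and compare the growth of two log marginal likelihoods. Let $V=\{(a+\Delta)^2-a^2\}/2\ge a\Delta$. For $0\le v\le V$ and $j\in S_\theta$, put
$$\theta_j(v)=\operatorname{sgn}(\theta_j)\sqrt{\theta_j^2-2(V-v)},$$
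and leave the other coordinates at zero. Then $\theta(V)=\theta$, $\theta(v)\in\Theta(\mathcal S,a,M)$, and $\frac d{dv}\theta_j(v)=1/\theta_j(v)$ on $S_\theta$.

Let $\theta\sim Q$, let $Q_v$ be the law of $\theta(v)$, and put $X^v=\theta(v)+\varepsilon$. Set $\bar r=\sup_vr(Q_v)$, which is at most the minimax risk in the statement. For constant moduli, $\bar r=r(Q_0)$. Indeed, an observation under $Q_0$ can then be obtained from one under $Q_v$ by shrinking it and adding independent noise.

*Step 1: the correctly specified likelihood.* Let $Z_v$ be the density of $X^v$ with respect to $P_0$, and let $F(v)=E\log Z_v(X^v)$. Since $Q$ has bounded support, we may differentiate under expectations. We have $E[(\partial_v\log Z_v)(X^v)]=\partial_v\int Z_v\,dP_0=0$, and $\nabla\log Z_v$ is the posterior mean of $\theta(v)$. With $\theta'$ a posterior draw given $X^v$, it follows that
$$F'(v)=E\sum_{j\in S_\theta\cap S_{\theta'}}\frac{\theta_j'(v)}{\theta_j(v)}.$$
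Put $\varepsilon'=X^v-\theta'(v)$. The pair $(\theta',\varepsilon')$ has the law of $(\theta,\varepsilon)$, and each ratio above is at least $1-(|\varepsilon_j|+|\varepsilon_j'|)/a$. Hence $F'(v)\ge E|S_\theta\cap S_{\theta'}|-2s/a$. By Lemma 3,
$$F(V)-F(0)\ge sV(1-\bar r-2/a).\tag{11}$$

*Step 2: passing to the working prior.* The function $Z$ is also a density with respect to $P_0$. Therefore
$$E\log Z(X^0)\le F(0),\qquad E\log Z(X^V)=F(V)-\mathcal K,\tag{12}$$
where $\mathcal K=\mathrm{KL}(Z_VP_0\|ZP_0)$. This divergence is at most the one between the corresponding joint laws of the support and the data. By the chain rule and convexity,
$$\mathcal K\le\mathrm{KL}(\nu\|\pi)+s\sup_{|\mu|\le M}\mathrm{KL}(\mathcal N(\mu,1)\|g).$$
By (2) and Jensen's inequality, the supremum is at most $\log\{(2+M^2)/c_0\}\le2\log M+C$.

*Step 3: growth requires included signals.* Put $\delta_j=\log B(X_j^V)-\log B(X_j^0)$, which vanishes outside $S_\theta$. For $j\in S_\theta$,
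$$\delta_j=\int_0^V\frac{\theta_j(v)+\varepsilon_j+(\log g)'(X_j^v)}{\theta_j(v)}\,dv\le V\Big(1+\frac{|\varepsilon_j|+\Lambda}a\Big).$$
With the working posterior computed at $X^V$, we have $Z(X^0)/Z(X^V)=\langle\exp(-\sum_{j\in S}\delta_j)\rangle$. Jensen's inequality gives
$$E\log\frac{Z(X^V)}{Z(X^0)}\le E\sum_{j\in S_\theta}(1-\ell_j)\delta_j\le sV\Big(1-\int\mathcal L\,dQ+\frac{1+\Lambda}a\Big).$$
By (11) and (12), the left side is at least $sV(1-\bar r-2/a)-\mathcal K$. Dividing by $sV$ concludes the proof. ∎

## 7 Proofs of the main results

### 7.1 Proof of Proposition 1

For a thinned prior it suffices to treat a fixed $A$, since (1) is preserved by mixtures. The left side of (1) vanishes unless $S\subsetneq A$. In that case, with $k=|S|$, its ratio to $\pi(S)$ is
$$(|A|-k)\,\rho\binom{|A|}k\Big/\binom{|A|}{k+1}=\rho(k+1).$$

For (5), the function $u$ decreases, $\sum_{d\ge1}u(d)\le\rho/12$, and $u(d/2)\le2(1+\log2)^2u(d)\le6u(d)$ for $d\ge2$. Thus
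$$\sum_{j=1}^{d-1}u(j)u(d-j)\le2u(d/2)\sum_{j\ge1}u(j)\le\rho\,u(d).$$
Insertions into any one gap therefore contribute at most $\rho\pi(S)$ to the left side of (1). There are $|S|+1$ gaps.

For (6), a partition of $S\cup\{i\}$ arises from a unique partition of $S$, by creating the block $\{i\}$ or by adding $i$ to a block $T$. Sum over $i\notin S$ and use $\sum_ip_i=1$. The first operation multiplies the weight of the partition by at most $\rho$, and the second by at most $\rho|T|$. These factors add up to $\rho(|S|+1)$. ∎

### 7.2 Proof of Theorem 1

Part (i) is Lemma 1 with $f(k)=1/(k\vee1)$.

For (ii), put $\sigma_i=\langle\mathbf 1\{i\in S\}/(|S|\vee1)\rangle$. Then $W=\sum_{i\notin S_\theta}\sigma_i$, and $(1-\ell_i)^2\le\sigma_i\hat s$ by the Cauchy–Schwarz inequality. A second application of that inequality gives
$$|R\setminus S_\theta|\le\sum_{i\in R}\ell_i+\sum_{i\in R\setminus S_\theta}(1-\ell_i)\le|R|\,\bar\ell+\sqrt{|R\setminus S_\theta|\,W\hat s}.$$
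So $x=\mathrm{FDP}(\theta,R)$ satisfies $x\le\bar\ell+\sqrt{x\omega}$. This implies $\sqrt x\le\sqrt{\bar\ell}+\sqrt\omega$, and substituting back proves (ii).

For (iii), a nonempty $\hat R$ has $\bar\ell\le t$ and $\omega\le W/\eta$. Take expectations in (ii), and use (i) and Jensen's inequality. ∎

### 7.3 Proof of Theorem 2

Let $G=\{j\in S_\theta:w_jB_j\ge e^L\}$. Applying (7) with $U=G\setminus S$ gives
$$\Pi(S\mid X)\,e^{L|G\setminus S|}\le e^D\,\Pi(S\cup G\mid X).$$
The map $S\mapsto S\cup G$ is at most $2^s$-to-one, so $\langle e^{L|G\setminus S|}\rangle\le e^{D+s}$. By Jensen's inequality, $\sum_{j\in G}\ell_j\le(D+s)/L$. Thus at most $(D+s)/(tL)$ indices of $G$ have $\ell_j>t$.

For $j\in S_\theta$, we have $P_\theta(j\notin G)\le\overline\Phi(|\theta_j|-\xi(w_je^{-L}))$. Inequality (9) completes the proof. ∎

### 7.4 Proof of Theorems 3 and 4

Theorem 3 follows from (10) and Lemma 4.

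For Theorem 4, index the tuples by $k\le J$. Given laws $\nu_k$ on $\mathcal S_k$, let $\pi$ be the thinning of $J^{-1}\sum_k\nu_k$. For $A\in\mathcal S_k$, let $h_k(A)$ be the maximum of $\mathcal L$ over the compact set $\Theta(\{A\},a_k+\Delta_k,M_k)$. Put $\bar h_k=\sum_A\nu_k(A)h_k(A)$.

Since $\pi(\emptyset)\ge1/2$, dominated convergence shows that $\mathcal L(\theta)$ is jointly continuous in $\theta$ and $(\nu_k)$. So Nash's map [19],
$$\nu_k(A)\longmapsto\frac{\nu_k(A)+(h_k(A)-\bar h_k)_+}{1+\sum_{A'\in\mathcal S_k}(h_k(A')-\bar h_k)_+},$$
is continuous on a product of simplices. By Brouwer's theorem it has a fixed point.

At this point, for each $k$, some $A$ has $\nu_k(A)>0$ and $h_k(A)\le\bar h_k$. The fixed point equation for that $A$ forces the sum in the denominator to vanish. Hence $\max_Ah_k(A)=\bar h_k$.

Let $Q_k$ give mass $\nu_k(A)$ to a vector attaining $h_k(A)$. The supremum of $\mathcal L$ over the $k$th class is then $\int\mathcal L\,dQ_k$. By (4),
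$$\mathrm{KL}(\nu_k\|\pi)\le s_k\log(1/\rho)+\log(2J).$$
Lemma 4 and (10) give the bound. For a single orbit and uniform $\nu_1$, the function $h_1$ is constant by symmetry, so no fixed point argument is needed. ∎

### 7.5 Proofs of the corollaries

For the prior (5) and a set $U=\{j_1<\dots<j_r\}$ disjoint from $S$, with $j_0=0$,
$$\pi(S\cup U)\ge\pi(S)\prod_{l=1}^ru(j_l-j_{l-1}).\tag{13}$$
To see this, insert the points from left to right. Inserting $j_l$ multiplies the weight by $u(d)u(d')/u(d+d')\ge u(d)$, where $d$ and $d'$ are its distances to its left and right neighbours. Moreover $d\le j_l-j_{l-1}$.

*Corollary 1, upper bound.* Put $d_0=m/s$. The derivative of $-\log u(d)$ with respect to $\log d$ lies in $[0,3]$, so $u(d)\ge u(d_0)(1+d/d_0)^{-3}$.

Let $\theta\in\Theta_b$ and $U\subset S_\theta$, and take the covering intervals disjoint. The gaps of $U$ with both ends in one interval sum to at most $m$. There are at most $K$ other gaps, and they sum to at most $n$. By (13) and concavity, (7) holds with
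$$w_j=u(d_0),\qquad D=3s+3K\log\Big(1+\frac{ns}{Km}\Big).$$
By (8), we can choose $L=o(\sqrt H)$ with $1+D/s=o(tL)$. Then $\log(e^L/w_j)=H+o(\sqrt H)$, and (3) gives $\xi(w_je^{-L})=\sqrt{2H}+o(1)$. Theorems 1 and 2 give the two displayed bounds. Condition (8) also holds for some smaller $t\to0$, so $\limsup\mathfrak R^*(\Theta_b)\le\overline\Phi(b)$.

*Corollary 1, lower bound.* We use a block prior, as in [3]. Take $s$ adjacent blocks of length $N=\lfloor m/s\rfloor$. In each block, independently, place one signal of height $a=\sqrt{2H}+b$ at a uniform position. In Lemma 3,
$$\frac{E|S_\theta\cap S_{\theta'}|}s=E\,\frac{e^{a(a+\varepsilon_1)}}{e^{a(a+\varepsilon_1)}+\sum_{i=2}^Ne^{a\varepsilon_i}}\le E\Big[1\wedge e^{a(a+\varepsilon_1-\max_{2\le i\le N}\varepsilon_i)}\Big].$$
The maximum is $\sqrt{2H}+o_P(1)$ and $a\to\infty$, so the right side tends to $\Phi(b)$. Hence $\liminf\mathfrak R^*(\Theta_b)\ge\overline\Phi(b)$.

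*Corollary 2.* Let $r=|U|\ge1$. Keeping only the partitions in which $U$ is a block gives
$$\pi(S\cup U)\ge\pi(S)\,\rho^r(r-1)!\;\nu(\mathcal V)\,e^{-s}p_U^*.$$
Since $s^r/r!\le e^s$ and $r\le e^s$, we have $(r-1)!\ge s^re^{-2s}$. This proves (7).

*Corollary 3.* We use an argument from universal coding of the integers [9]. If $S$ has gaps $d_1,\dots,d_s$, there are $\prod_ld_l$ sets whose gaps are no larger, and each is at least as likely as $S$. Hence $\nu(S)\le\prod_ld_l^{-1}$. By (13), $\pi(S)\ge\frac12\prod_lu(d_l)$. Since $\sum_ld_l\le n$, concavity gives
$$\mathrm{KL}(\nu\|\pi)\le\log2+s\log(24/\rho)+2s\log\log(en/s).$$
Apply Theorem 3 with $M=a+\Delta\le2a$. ∎

### 7.6 Proof of Proposition 2

Fix $d\ge2$ and let $s=\lfloor n^\upsilon\rfloor$. Put $\theta_j=n$ on $I=\{d,2d,\dots,sd\}$ and $\theta_j=0$ elsewhere. Statements about the data below hold with probability tending to one. The positive constants $c_d,C_d$ depend only on $d$ and the slab.

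Let $y_i=\log(1\vee B_i)\le X_i^2/2$. Then
$$\sum_{i\notin I}y_i\le n,\qquad\sum_{i\le sd,\ i\notin I}y_i\le sd,\qquad\min_{j\in I}B_j\ge e^{n^2/3}.$$
Supports that miss a point of $I$ contribute at most $e^{n-n^2/3}$ to $Z/B_I$, for all $\alpha,\beta$. Taking $\alpha=\beta=1/n$ and the support $[sd]$ shows that the maximum of $Z/B_I$ is at least $e^{-C_ds}$. Hence the fitted posterior probability of $I\subset S$ tends to one.

Let $\kappa$ be the probability that the chain started at $1$ is at $1$ after $d$ steps, so that $\kappa\le(1-\beta)^d+d\alpha$. Put
$$Y(\alpha,\beta)=\sum_zP_{\alpha,\beta}(z)\prod_{i:z_i=1}B_i,$$
where $z$ runs over the paths on $\{sd+1,\dots,n\}$ started from $z_{sd}=1$. By the Markov property, after enlarging $C_d$,
$$\hat\kappa^{\,s-1}\,Y(\hat\alpha,\hat\beta)\ge e^{-C_ds}.\tag{14}$$

The probability of a path depends only on its four transition counts. Thus $\sum_z\sup_{\alpha,\beta}P_{\alpha,\beta}(z)\le(n+1)^4$. Each product of null Bayes factors has mean one, so Markov's inequality gives $\sup Y\le n^5$.

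Next fix $\epsilon\in(0,1)$. We show that $\sup_{\alpha\ge\epsilon,\,\beta}Y\le e^{-cn}$ for some $c>0$, by splitting the paths into two groups.

* Paths with at most $\tau n$ ones, for small $\tau$, contain at least $n/2$ transitions from $0$ to $0$. Each has probability at most $(1-\epsilon)^{n/2}$, and there are at most $(e/\tau)^{\tau n}$ of them. For $\tau$ small enough, their contribution to the supremum has exponentially small mean.
* For the other paths, let $\mathcal E$ be the event that at most $2\overline\Phi(1)(n-sd)+n^{2/3}$ indices $i>sd$ have $|X_i|>1$. Its probability tends to one. The quantity $E_\theta[\mathbf 1_{\mathcal E}\prod_{z_i=1}B_i]$ is the probability of $\mathcal E$ when the coordinates with $z_i=1$ have density $g$. Since $\int_{|x|>1}g>2\overline\Phi(1)$, Hoeffding's inequality makes it exponentially small, uniformly over these paths.

Summing and applying Markov's inequality proves the claim.

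Since $\log n=o(s)$ and $s=o(n)$, (14) now implies that $\hat\alpha\to0$ in probability and $\hat\kappa\ge c_d$. Hence $(1-\hat\beta)^d\ge c_d/2$.

Consider the $s-1$ holes between consecutive points of $I$. At least $s/2$ of them have $\sum y_i\le4d$. Given $I\subset S$, the posterior odds against such a hole lying entirely in $S$ are at most
$$\frac{d\,\hat\alpha\,e^{4d}}{(1-\hat\beta)^d\,b_0^{\,d}}\to0.$$
All nulls in these holes have $\ell_i\le t$, so both rules reject them. The FDP is then at least $(d-1)/(d+1)$. As $d$ is arbitrary, the result follows. ∎

### 7.7 Proof of Proposition 3

Split $[n]$ into sets $I_1$ and $I_0$ of sizes $N$ and $k$, and let $\theta=\mathbf 1_{I_1}$. Let $\pi$ be the thinning of the law of $A\cup I_0$, where $A$ is a uniform $k$-subset of $I_1$. A set with $r\le k$ points in $I_1$ and $l$ points in $I_0$ has prior mass proportional to
$$\rho^{r+l}\binom kr\Big/\Big\{\binom Nr\binom{2k}{r+l}\Big\}.$$
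We fix $k$ and let $N\to\infty$.

By (2), the variable $B(1+\varepsilon_1)$ has infinite mean. Its tail is regularly varying with index $-1$, because the derivatives of $\log B(x)$ and $-\log P(|1+\varepsilon_1|>x)$ are both equivalent to $x$. Its truncated mean is therefore slowly varying, by Karamata's theorem. For i.i.d. positive variables with a slowly varying truncated mean, the ratio of the maximum to the sum tends to zero in probability [21]. So $\Sigma=\sum_{j\in I_1}B_j$ satisfies
$$\Sigma/N\to\infty,\qquad\max_{j\in I_1}B_j/\Sigma\to0\qquad\text{in probability}.$$
For $r\le k$, it follows that $\sum_{T\subset I_1,|T|=r}B_T=(1+o_P(1))\Sigma^r/r!$. Hence the posterior concentrates on $r=k$, and $\min_{j\in I_1}\ell_j\to1$.

Given $r=k$ and the other indicators, the posterior odds of including $i\in I_0$ are
$$B_i\,\rho\,\frac{k+l+1}{k-l}\ge\rho B_i,$$
where $l$ counts the other included points of $I_0$. Thus $\ell_i\le(1+\rho B_i)^{-1}+o_P(1)$.

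Choose $k$ so large that some $i\in I_0$ has $\rho B_i>1/t$ with probability at least $1-\delta/2$. Then $R^{\mathrm C\ell}$ is nonempty with probability at least $1-\delta/2-o(1)$. Its average $\ell$-value is at most $t$, so the fraction of its elements lying in $I_1$ is at most $t+o_P(1)$. Taking $N$ large proves the claim. ∎
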